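\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\title{Error Analysis of Newton's Method for Discrete Conformal
Equivalence without a Minimal Angle Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}
\begin{document}
\maketitle

\section{Newton method with a gradient stopping test}
We consider the last step of the algorithm of \cite{campen}, the decision to
stop. The algorithm computes a metric with prescribed cone angles by minimizing
a convex function $\cE(u)$ of logarithmic scale factors. With $g$ and $H$
denoting the gradient and the Hessian, it repeats
\[
d \gets -H^{-1}g, \qquad u \gets u+td,
\]
with $t$ chosen by a line search, until $\|g\|\le\varepsilon$. Zorin
\cite{zorin} proves convergence using bounds $m$ and $M$ on the eigenvalues of
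$H$ and a Lipschitz constant $L$ of $H$. These constants, like the lower bound
on triangle angles used in his proof, are obtained by compactness.

We ask what the stopping test guarantees if nothing is known about these
constants. The entries of $g$ are errors in \emph{sums} of angles. The usual
estimate for the individual angles loses a factor $1/m$ in passing from $g$ to
$u$, and then the largest cotangent in passing from $u$ to the angles. Both
factors are unbounded, even for meshes of a fixed size.

We show that neither factor is needed. Define the \emph{slack} $\theta_e$ of a
Delaunay edge $e$ as $\pi$ minus the two opposite angles, and set $\theta_e=0$
if $e$ is not in the Delaunay triangulation. By a theorem of Rivin
\cite{rivin}, the slacks determine the metric up to scale. If $u^*$ is the
minimizer, then
\begin{equation}\label{eq:main}
|\theta_e(u)-\theta_e(u^*)|\le 2\|g(u)\|_1
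\end{equation}
for every mesh, every $e$ and every $u$, however many flips separate $u$ from
$u^*$. The constant $2$ is optimal. We prove similar bounds for the triangle
angles, and a quadratic error bound for the Newton step that involves neither
$M$ nor $L$. We also show that the condition number of $u^*$ with respect to
Delaunay input lengths is at most linear in the size of the mesh.

Inequality \eqref{eq:main} is a quantitative form of the uniqueness theorem of
Gu, Luo, Sun and Wu \cite{glsw}. The closest earlier estimates we know were
developed to prove convergence under refinement \cite{glw,wuzhu} and rigidity
of infinite triangulations \cite{daiwu}. They concern a fixed triangulation,
and their constants depend on a lower bound for its angles. As in \cite{wuzhu},
we follow the path on which the curvature changes linearly. The new ingredient
is condition (C) below.

We first state the estimates for a general function. Let
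$f:\bbR^n\to\bbR$, $n\ge2$, be a $C^2$ function that is invariant under adding
a constant vector, with gradient $g$ and Hessian $H$. We fix one coordinate of
$u$ to zero, and apply $H^{-1}$ only to vectors with zero sum. Write
$\osc v=\max_p v_p-\min_p v_p$, let $\delta_p$ be the coordinate vectors, and
let $\partial_v$ be the derivative in the direction $v$. We assume the
following.
\begin{enumerate}
\item[(A)] The off-diagonal entries of $H$ are nonpositive, its nullspace
consists of the constant vectors, and $g(\bbR^n)$ is convex.
\item[(B)] $\bbR^n$ is covered by finitely many closed \emph{cells}, on each of
which
\[
v^THv=\sum_{h=1}^K a_h(\Delta_hv)^2,\qquad a_h=\tfrac12\cot\alpha_h(u).
\]
Here $\Delta_hv$ is a difference $v_j-v_i$, with $i,j$ determined by $h$ and
the cell. The functions $\alpha_h\in(0,\pi)$ are smooth near the cell, and on
it they satisfy $|\partial_v\alpha_h|\le2\max_{h'}|a_{h'}\Delta_{h'}v|$.
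\item[(C)] No term is larger in absolute value than the whole sum:
$|a_h|(\Delta_hv)^2\le v^THv$ for all $h$ and $v$.
\end{enumerate}
The coefficients $a_h$ may be negative, so (C) is not automatic.

By (A), $H$ is the Laplacian of a connected electrical network. Its
\emph{effective resistances}, which determine $H^{-1}$, and their maximum are
\[
R_{pq}=(\delta_p-\delta_q)^TH^{-1}(\delta_p-\delta_q),\qquad
\rho=\max_{p,q}R_{pq}.
\]
Also by (A), $f$ is strictly convex modulo constants, and $g$ is a $C^1$
diffeomorphism onto a convex set. Any two points $u,u'$ are therefore joined by
a $C^1$ path with $g(u(t))=(1-t)g(u)+tg(u')$. We call it the \emph{Newton
path}.

\begin{thm}\label{th:general}
Suppose $f$ satisfies (A)--(C), and let $\gamma=\|g(u)-g(u')\|_1$.
\begin{enumerate}
\item On the Newton path from $u$ to $u'$, $|\dot\alpha_h|\le\gamma$ for every
cell containing $u(t)$ and every $h$.
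\item For all $p,q$,
\[
\left|\arctan\frac{R_{pq}(u)}2-\arctan\frac{R_{pq}(u')}2\right|\le K\gamma .
\]
\item Let $u'=u^*$ be a minimizer, and let $d=-H^{-1}g$ and $\rho$ be evaluated
at $u$. If $K\gamma\sqrt{4+\rho^2}\le1$, then
\[
\osc(u+d-u^*)\le\frac K4(4+\rho^2)\gamma^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We bound in turn the derivatives of the angles, of the resistances, and of the
velocity of the path.

Crossing cell boundaries causes no difficulty. Suppose a function agrees on
each cell with a smooth function. For $t$ near $t_0$, the point $u(t)$ lies
only in cells that contain $u(t_0)$. Thus every limit of difference quotients
at $t_0$ is a derivative computed in one of these cells. It follows that the
function is Lipschitz along the path, and that it suffices to bound its
derivative in each cell.

\paragraph{Angles.}
We start with a standard fact about networks \cite[Ch.~2]{lp}. For $p\neq q$
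let $\phi=H^{-1}(\delta_p-\delta_q)$. By the maximum principle, $\phi$ is
largest at $p$ and smallest at $q$, so $\osc\phi=\phi^TH\phi=R_{pq}$. For any
$v$ we have $v_p-v_q=\phi^THv$, and $Hv$ has zero sum. Hence
\begin{equation}\label{eq:res}
|v_p-v_q|\le\tfrac12R_{pq}\|Hv\|_1 .
\end{equation}
Now let $p,q$ be the two indices in $\Delta_h$; if they coincide, then
$\Delta_h=0$. Condition (C) applied to $\phi$ gives $|a_h|R_{pq}\le1$.
Combining this with \eqref{eq:res}, and then using (B), we obtain
\begin{equation}\label{eq:angle}
|a_h\Delta_hv|\le\tfrac12\|Hv\|_1,\qquad |\partial_v\alpha_h|\le\|Hv\|_1 .
\end{equation}
On the Newton path $H\dot u=g(u')-g(u)$, which proves the first statement.

\paragraph{Resistances.}
Since $\dot a_h=-\frac12(1+4a_h^2)\dot\alpha_h$, it follows from
\eqref{eq:angle} that for all vectors $x,y$,
\begin{equation}\label{eq:third}
\begin{split}
|x^T\dot Hy|&\le\frac\gamma2\sum_h
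\bigl(|\Delta_hx|\,|\Delta_hy|+4|a_h\Delta_hx|\,|a_h\Delta_hy|\bigr)\\
&\le\frac{K\gamma}2\bigl(\osc x\,\osc y+\|Hx\|_1\|Hy\|_1\bigr).
\end{split}
\end{equation}
We have $\dot R_{pq}=-\phi^T\dot H\phi$ and $\|H\phi\|_1=2$, so
$|\dot R_{pq}|\le\frac12K\gamma(R_{pq}^2+4)$. Equivalently, the derivative of
$\arctan(R_{pq}/2)$ is at most $K\gamma$ in absolute value. This proves the
second statement.

\paragraph{Newton step.}
The remaining integration is similar to the one for self-concordant functions
\cite[Sec.~9.6]{boyd}. Let
\[
c(t)=\cos\arctan\frac{\rho(u(t))}2=\frac2{\sqrt{4+\rho(u(t))^2}}.
\]
The second statement and the assumption on $\gamma$ give
$c(t)\ge c(0)-K\gamma t\ge c(0)(1-t/2)$. As $H\dot u$ is constant, $\dot u$ is
Lipschitz, and $\ddot u_p-\ddot u_q=-\phi^T\dot H\dot u$ almost everywhere. By
\eqref{eq:res}, $\osc\dot u\le\rho(u(t))\gamma/2$. Thus \eqref{eq:third} yields
\[
\osc\ddot u\le\frac{K\gamma^2}4\bigl(\rho(u(t))^2+4\bigr)
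=\frac{K\gamma^2}{c(t)^2}.
\]
Since $\dot u(0)=d$ and $u(1)=u^*$, Taylor's formula gives
\[
\osc(u+d-u^*)\le\frac{K\gamma^2}{c(0)^2}\int_0^1\frac{1-t}{(1-t/2)^2}\,dt
\le\frac{K\gamma^2}{c(0)^2}. \qedhere
\]
\end{proof}

We now turn to $\cE$. Consider a closed connected oriented surface with $n\ge2$
vertices and $N$ triangles. Loops and multiple edges are allowed, and edges and
triangles are taken up to isotopy fixing the vertices. (For a surface with
boundary, the results apply to its double, as used in \cite{campen}.) The
metric at $u$ is obtained by scaling the lengths to
$\ell_{ij}e^{(u_i+u_j)/2}$ and performing Ptolemy flips until the triangulation
is Delaunay. Let $\Theta(u)$ be the vector of its cone angles. We use the
following known facts \cite{penner,glsw,springborn}.
\begin{itemize}
\item Only finitely many triangulations occur. The set of $u$ for which a given
one is Delaunay, its \emph{Penner cell}, is closed, and strict triangle
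inequalities hold on it. Two Delaunay triangulations at the same $u$ define the
same metric and differ only in diagonals of polygons inscribed in circles.
\item The image of $\Theta$ is the open simplex of positive vectors with sum
$\pi N$.
\item For a target $\hat\Theta$ in this simplex, $\cE$ is $C^2$ and
$g=\hat\Theta-\Theta$. Its Hessian is the cotangent Laplacian of the Delaunay
triangulation, whose nullspace consists of the constant vectors.
\end{itemize}
We say that a triangle is \emph{Delaunay at $u$} if it belongs to some Delaunay
triangulation at $u$.

\begin{thm}\label{th:conformal}
The function $\cE$ satisfies (A)--(C) with $K=3N$, where the $\alpha_h$ are the
angles of the Delaunay triangles. Moreover, for any $u,u'$ and
$\gamma=\|\Theta(u)-\Theta(u')\|_1$, the following hold.
\begin{enumerate}
\item[(a)] $|\theta_e(u)-\theta_e(u')|\le2\gamma$ for every $e$.
\item[(b)] If a triangle is Delaunay at $u$ and its edges have slacks greater
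than $2\gamma$, then it is Delaunay at $u'$, and each of its angles changes by
at most $\gamma$.
\item[(c)] If a triangle is Delaunay at both $u$ and $u'$, with arbitrary
slacks, then each of its angles changes by at most $10\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
The cells are the Penner cells. Let $h$ run over the $3N$ sides of triangles,
so that each edge carries two sides, $h$ and its twin $\bar h$. Let $\alpha_h$
be the angle opposite $h$, and $\Delta_hv$ the difference of $v$ along $h$. The
Delaunay condition says that $a_h+a_{\bar h}\ge0$, so (A) holds. The angle at
the corner $k$ of a triangle $ijk$ has derivative
\begin{equation}\label{eq:dalpha}
\partial_v\alpha_{ij}=a_{ki}(v_i-v_k)+a_{kj}(v_j-v_k),
\end{equation}
see \cite{bps} or \cite[Lemma 3.3]{wuzhu}. This gives (B).

\paragraph{Condition (C).}
A large cotangent can be cancelled by the negative cotangent on the other side
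of the edge. We show that it then reappears on shorter edges. Fix $v$ and let
$Q_h=a_h(\Delta_hv)^2$. The sum of $Q_h$ over the two sides of an edge is
nonnegative. So is the sum over the three sides of a triangle, which is the
integral of the squared gradient of a linear function \cite{pp}.

Call $h$ \emph{negative} if $a_h<0$. A negative side is the longest side of an
obtuse triangle. The other two sides of that triangle, its \emph{short} sides,
are strictly shorter and have positive coefficients. For negative $h$ we have
$|a_h|\le a_{\bar h}$, so it suffices to prove (C) for a side $h_0$ with
$a_{h_0}>0$.

Construct a set $\cO$ of obtuse triangles as follows. If $\bar h_0$ is not
negative, $\cO$ is empty. Otherwise start with the triangle of $\bar h_0$.
Whenever a short side of a triangle in $\cO$ has a negative twin, add the
triangle of that twin. Let $F$ consist of the edge of $h_0$ and the edges of
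all short sides of triangles in $\cO$. By construction, all sides of triangles
in $\cO$ lie on edges of $F$, and every negative side on an edge of $F$ belongs
to a triangle in $\cO$.

By induction, all short sides of triangles in $\cO$ are strictly shorter than
$h_0$. Since $h_0$ is not negative, it is not a side of any triangle in $\cO$.
We discard the edges outside $F$ and regroup the remaining terms by triangles:
\[
v^THv\ \ge\sum_{h\text{ on }F}Q_h
=\sum_{T\in\cO}\sum_{h\in T}Q_h+\sum_{\text{other $h$ on }F}Q_h\ \ge\ Q_{h_0}.
\]
The last inequality holds because the last sum contains $Q_{h_0}$ and has no
negative terms. This proves (C).

\paragraph{Slacks.}
On each Penner cell, $\theta_e$ equals either $\pi-\alpha_h-\alpha_{\bar h}$ or
zero. The values agree where cells meet: diagonals of inscribed polygons have
zero slack, and the angle opposite a side of such a polygon does not depend on
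the choice of diagonals. By Theorem~\ref{th:general},
$|\dot\theta_e|\le2\gamma$ on the Newton path, which gives (a). Under the
assumption of (b), the edges of the triangle keep positive slack on the whole
path. The triangle therefore remains Delaunay, and its angles satisfy
$|\dot\alpha_h|\le\gamma$ throughout. This gives (b).

\paragraph{Triangles with small slack.}
In (c), the triangle may disappear along the Newton path, so we use a different
path. In the variables $w_p=e^{-u_p}$, the set on which a given triangle $ijk$
is Delaunay is convex (compare \cite{jls}). To see this, recall that the lifts
of a vertex $p$ are represented by vectors $e^{u_p}P$ on the light cone in
$\bbR^{2,1}$, with $P$ independent of $u$, and that the Delaunay polygons are
the faces of their convex hull \cite{penner}. Lift the triangle, and let
$\Lambda$ be the linear functional with $\Lambda(P)=w_p$ at its three corners.
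The triangle is Delaunay exactly when $\Lambda(P)\ge w_p$ for all lifts of all
vertices. These inequalities are linear in $w$.

We therefore interpolate $w$ linearly between $e^{-u}$ and $e^{-u'}$. With
$v=u'-u$ and $D_t(s)=1-t+te^{-s}$, this path satisfies
\[
u_p(t)=u_p-\log D_t(v_p),\qquad \dot u_p=\psi_t(v_p),\qquad
\psi_t(s)=\frac{1-e^{-s}}{D_t(s)} .
\]
As $\psi_t'(s)=e^{-s}/D_t(s)^2>0$, the entries of $\dot u$ are always ordered
like those of $v$. Let $\chi_s$ be the indicator vector of $\{p:v_p>s\}$, and
let $J_t(s)=\chi_s^TH\dot u$. Then
\begin{equation}\label{eq:cut}
J_t(s)\ge0,\qquad
\int_0^1J_t(s)\,dt=\chi_s^T\bigl(g(u')-g(u)\bigr)\le\gamma/2 .
\end{equation}

By \eqref{eq:dalpha}, it suffices to show that
$\int_0^1|a_h\Delta_h\dot u|\,dt\le5\gamma$ for each side $h=ij$ of the
triangle. We may assume $v_i<v_j$, so that $x(t)=u_j(t)-u_i(t)$ is increasing
and the integral is $\int|a_h|\,dx$. Up to a constant, the vector
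$z=\int_{v_i}^{v_j}\psi_t'(s)\chi_s\,ds$ is $\dot u$ truncated to the range
$[\dot u_i,\dot u_j]$. Conditions (C) and (A) give
$|a_h|\dot x^2\le z^THz\le z^TH\dot u$, that is,
\[
|a_h|\dot x\le\int_{v_i}^{v_j}\nu_t(s)J_t(s)\,ds,\qquad
\nu_t(s)=\frac{\psi_t'(s)}{\dot x}
=\frac{e^{-s}}{e^{-v_i}-e^{-v_j}}\,\frac{D_t(v_i)D_t(v_j)}{D_t(s)^2}.
\]
Here $\nu_t$ is a probability density on $[v_i,v_j]$. The ratio
$D_t(s)/D_\tau(s)$ is monotone in $s$, and its values at $v_i$ and $v_j$ differ
by the factor $e^{x(t)-x(\tau)}$. Hence
$\nu_t\le e^{|x(t)-x(\tau)|}\nu_\tau$. For an interval $I$ of length at most
$1$ in the range of $x$, choose $\tau$ so that $x(\tau)$ is its midpoint. Then
\eqref{eq:cut} gives
\begin{equation}\label{eq:window}
\int_I|a_h|\,dx\le\sqrt e\,\gamma/2 .
\end{equation}

It remains to treat longer intervals. By the law of cosines, with unscaled
lengths $\ell$,
\[
\cos\alpha_h=\frac{\ell_{ik}^2w_j+\ell_{jk}^2w_i-\ell_{ij}^2w_k}
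{2\ell_{ik}\ell_{jk}\sqrt{w_iw_j}} .
\]
The affine functions $w_i(t)$ and $w_j(t)$ are linearly independent, so
$w_k(t)$ is a linear combination of them. Therefore
$y=|\cos\alpha_h|$ has the form $|Ae^{x/2}+Be^{-x/2}|$, and the range of $x$
splits into at most two intervals on which $y$ is monotone.

Suppose $y$ increases on such an interval $[x_0,x_1]$, and $b=x_1-1>x_0$. On
this interval $y$ is a multiple of $e^{x/2}$, $\cosh\frac{x-\bar x}2$ or
$\sinh\frac{x-\bar x}2$, with $\bar x\le x_0$. In each case
$\int_{x_0}^by\,dx\le2y(b)$. Since $|a_h|=y/(2\sqrt{1-y^2})$, it follows that
\[
\int_{x_0}^b|a_h|\,dx\le2|a_h(b)|\le2\int_b^{x_1}|a_h|\,dx .
\]
The decreasing case is symmetric. By \eqref{eq:window}, each of the two
intervals contributes at most $3\sqrt e\,\gamma/2$. As $3\sqrt e<5$, this
proves (c).
\end{proof}

For $u'=u^*$ we have $\gamma=\|g(u)\|_1$, so these bounds can be computed at
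the current iterate without evaluating $\cE$. Every edge with slack above
$2\|g\|_1$ is an edge of the exact solution. If this holds for all edges, the
algorithm has found the Penner cell of $u^*$. At $u=0$, this is an existence
criterion for a fixed triangulation: on a Delaunay mesh with all slacks at
least $\eta$, every target with $\|\hat\Theta-\Theta(0)\|_1<\eta/2$ is attained
without flips. Part (a) also shows that the slacks, as functions of the cone
angles, extend to the closed simplex. So even if some target angles are zero
and no minimizer exists, the slacks converge along every sequence with
$g\to0$, and the limit does not depend on the sequence.

For the scale factors, Theorems~\ref{th:general} and~\ref{th:conformal} give
\begin{equation}\label{eq:newton}
\osc(u+d-u^*)\le\tfrac34N(4+\rho^2)\|g\|_1^2
\qquad\text{if}\quad 3N\sqrt{4+\rho^2}\,\|g\|_1\le1 .
\end{equation}
The geometry enters only through $\rho\le2/m$, and only at the current iterate.
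For example, on a tetrahedron with five unit edges and one edge of length
$\epsilon\to0$, $\rho$ stays bounded while $M\to\infty$. Note that
\eqref{eq:newton} bounds the error in $u$ and not the next gradient, so it is
not a bound on the number of iterations.

The other source of error is the input. By the symmetry of second derivatives,
\eqref{eq:angle} also controls the effect of a change in the lengths.

\begin{thm}\label{th:lengths}
Suppose the input triangulation $T_0$ is Delaunay for the input lengths $\ell$.
If $\log\ell$ changes with velocity $\xi$ and $\hat\Theta$ is fixed, then the
velocity of the minimizer satisfies
\[
\osc\dot u^*\le168\,N\|\xi\|_1 .
\]
\end{thm}

\begin{proof}
The cone angles are $C^1$ jointly in $\ell$ and $u$, and their derivatives can
be computed in any Delaunay triangulation \cite[Theorem 4.5]{glsw}. In
particular, $u^*$ is $C^1$ in $\ell$. Let $T^*$ be Delaunay at $u^*$. For a side
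$h$ of $T^*$, let $\zeta_h$ be the velocity of its logarithmic length when $u$
is held fixed. We first bound $\dot u^*$ in terms of $\zeta$, and then $\zeta$
in terms of $\xi$.

\paragraph{Lengths in the final triangulation.}
Let $\dot\alpha_h$ and $\dot\Theta$ be the velocities caused by $\zeta$, so that
$H\dot u^*=\dot\Theta$. Let $\phi=H^{-1}(\delta_p-\delta_q)$, and let
$i(h),j(h)$ be the endpoints of $h$. In each triangle the angles sum to $\pi$,
and the matrix $\partial\alpha_h/\partial\log\ell_{h'}$ is symmetric: an
off-diagonal entry is minus the cotangent of the third angle. These two facts
give
\[
\dot u^*_p-\dot u^*_q=\phi^T\dot\Theta
=-\sum_h\dot\alpha_h\bigl(\phi_{i(h)}+\phi_{j(h)}\bigr)
=-2\sum_h\zeta_h\,\partial_\phi\alpha_h .
\]
By \eqref{eq:angle}, $|\partial_\phi\alpha_h|\le2$. Hence
$\osc\dot u^*\le12N\max_h|\zeta_h|$.

\paragraph{Change of triangulation.}
Both $T_0$ and $T^*$ are ideal Delaunay triangulations of the same cusped
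hyperbolic surface, for different choices of horocycles. Each of their edges is
homotopic to a union of two geodesic rays, which run from a Voronoi vertex to
nearest horocycles and on into the cusps \cite[Sec.~3.2]{glsw}. Every segment
of such a ray is a shortest path on the surface.

If two such rays have two common points, they coincide between these points.
Otherwise, exchanging the segments would produce a shortest path with a corner.
So a lift of one ray meets at most one lift of the other. Consequently, an edge
of $T^*$ crosses each edge of $T_0$ at most four times.

Let $h$ lie on an edge of $T^*$ that is not in $T_0$, and consider the strip of
lifted triangles of $T_0$ traversed by a lift of $h$. Each triangle of the strip
has two crossed sides, except the first and the last, which have one. The three
sides of a triangle of $T_0$ are crossed at most twelve times in total, so it
occurs at most seven times in the strip.

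Let $P$ be the initial vertex of the strip. For a triangle $ABC$ entered
through $AB$, the Ptolemy relation
$\ell_{PC}\ell_{AB}=\ell_{PA}\ell_{BC}+\ell_{PB}\ell_{AC}$ implies that the
logarithmic velocities satisfy
\[
|\zeta_{PC}|\le\max(|\zeta_{PA}|,|\zeta_{PB}|)+|\xi_{AB}|+|\xi_{BC}|+|\xi_{AC}| .
\]
By induction, $|\zeta_h|$ is at most the sum of $|\xi|$ over all sides of all
triangles in the strip. Each edge of $T_0$ carries two sides, so
$|\zeta_h|\le14\|\xi\|_1$. This also holds if $h$ lies on an edge of $T_0$, and
the theorem follows.
\end{proof}

\paragraph{Can the constants be improved?}
We do not claim that the constant $10$ or the factors containing $N$ are
optimal. The constants $2$ and $1$ in Theorem~\ref{th:conformal}(a) and (b) are
optimal, already for spheres, as the following example shows.

Fix $s\in(0,1)$ and let $r$ be large. Take a chain $i,l,i',k',j,k$ with
consecutive lengths $s^2,s,1,s,s^2$. Build successively the triangles
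\[
T_1=li'k',\qquad T_2=lk'j,\qquad T_3=ilj,\qquad T_4=ijk,
\]
where $T_\mu$ has circumradius $r+\mu$ and an obtuse angle at the middle
vertex. Add an acute isosceles triangle $T_5=izk$ with base $ik$ and
circumradius $r+5$. The result is a heptagon. Its four diagonals have positive
slack, because the circumradii increase. Place it on a sphere and identify $i'$
with $i$ and $k'$ with $k$. This leaves three holes, with vertices $(i,l)$,
$(k,j)$ and $(i,k,z)$.

Fill each hole using a new vertex $o$. On each side of the hole put an
equilateral triangle with apex $o$. At a vertex $p$ of the hole, this leaves a
gap between two edges $po$. Glue them if their lengths agree. Otherwise insert
further edges $po$, so that consecutive lengths $b<b'$ satisfy $b'\le2b$.
Between two consecutive edges put a triangle with sides $b,b',b'$, whose third
side is a loop at $o$. Close this loop with an equilateral triangle whose other
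two sides are glued together. In total we add $O(\log r)$ acute triangles, with
angles bounded away from zero. All edges of the resulting sphere have positive
slack.

Let $r\to\infty$. The length of each diagonal tends to the length of the part
of the chain that it spans. For the sides of $T_1,\dots,T_4$ and the base of
$T_5$ we have $a_h\sim\pm r/\ell_h$, with the minus sign opposite the obtuse
angles. All other $a_h$ are bounded. The leading terms cancel on the diagonals,
so only the five edges of the chain contribute to $H$ at order $r$. Take
\[
v_l=1+s^2,\qquad v_i=1,\qquad v_j=-s^2,
\]
and $v=0$ at all other vertices. The entries of $Hv/r$ at $l,i,k,j$ tend to
$1+s$, $-s$, $s$ and $-1-s$, and $\|Hv\|_1/r\to2+4s$.

The edge $ij$ is opposite the angle at $l$ in $T_3$ and the angle at $k$ in
$T_4$. By \eqref{eq:dalpha}, the derivatives of these angles in the direction
$v$, divided by $r$, tend to
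\[
-1-\frac{1+2s^2}{1+2s}\qquad\text{and}\qquad-1-\frac1{1+2s+2s^2}.
\]
Both limits approach $-2$ as $s\to0$. Thus, for a short step in the direction
$v$, the change of each angle divided by $\gamma$ can be made arbitrarily close
to $1$, and that of $\theta_{ij}$ arbitrarily close to $2$.

\paragraph{Is the Delaunay condition necessary?}
On a fixed triangulation that is not Delaunay, no universal bound on the angles
holds. Take a flat torus with two vertices, made of four congruent triangles
with angles $\epsilon$, $\pi/3$ and $2\pi/3-\epsilon$, whose short sides are
loops. Let $v$ be the indicator vector of one vertex. By \eqref{eq:dalpha}, the
cone angles change at the rate
$2\cot\frac\pi3+2\cot(\frac{2\pi}3-\epsilon)=O(\epsilon)$, while the obtuse
angles change at the rate $\frac12\cot\frac\pi3$. The ratio of the angle error
to the gradient is therefore unbounded as $\epsilon\to0$.

\end{document}
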